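# On the Sharp $L_2$ Rate of the Group Fused Lasso for Simultaneous Change-points in High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the prediction error of the group fused lasso for $p$ dependent time series whose means are combinations of $m$ basis functions, with coefficients that change at common dates. The existing bound for this model divides by a restricted strong convexity constant, which is so small that the bound does not tend to zero. We prove an oracle inequality without that constant, for every penalty level and every arrangement of the change points. The noise needs five moments and may be dependent over time and across series. The design enters through the length $h$ of the windows on which the basis functions can be told apart. For equally spaced change points we prove a matching lower bound for the estimator, simultaneously in the dimension, the spacing, the jump size, $h$ and the penalty level. In particular, take independent series with $K$ segments of length $L=n/K$ and jumps of the order of the noise level in each series. If $p\gtrsim\log L$ and $h\lesssim\min(p^2,\sqrt L)$, the estimator attains the rate $K/n$ of an oracle that knows the change points, with no logarithmic factor. Neither condition can be relaxed in general.

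## 1 Introduction

Large panels of economic and financial series are often disturbed by events that reach all their components at once. Between such events, each series may be described by a few basis functions, for instance a level and some seasonal terms. Song [15] proposed to fit this model by the group fused lasso of Bleakley and Vert [3], a convex program that encourages the coefficients of all series to change at the same dates. The *goal* of this paper is to determine how accurate that fit is.

With $n$ observations and $s$ nonzero groups of jumps, Theorem 1 of [15] bounds the mean squared prediction error by a multiple of $s\log(npm)/(\kappa^2n)$, where $\kappa$ is a restricted strong convexity constant. It is known that such constants degenerate for designs made of step functions [4, 8, 14]. Here $\kappa^2\le 1/n$ (Remark I), so the bound is at least of order $s\log(npm)$ and does not give consistency.

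Much more is known for one series with a piecewise constant mean, that is, for $p=m=1$. Fast rates were obtained in [5], [9], [11] and [17]. For Gaussian noise and $K$ segments of comparable length, Guntuboyina, Lieu, Chatterjee and Sen [7] proved the rate $(K/n)\log(en/K)$, and showed for the constrained estimator that the logarithm is needed. For $p>1$ and $m=1$, Zhang [16] gave element-wise and $L_2$ bounds, and noted that they are weaker than their scalar counterparts. For regressions with breaks, Qian and Su [13] derived asymptotic rates for the dates and coefficients of a single equation. The prediction bounds of [4] and [14] for autoregressions are of the slow type $\sqrt{\log n/n}$. We know of no sharp prediction rate for the group fused lasso when $m\ge2$. (Under independent Gaussian noise, a non-convex penalty on the number of segments gives the rate $K(mp+\log n)/(np)$ by general model selection theory [2]. Our subject is the convex estimator, under much weaker assumptions on the noise.)

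The contributions are as follows.

*First*, we prove a fast-rate oracle inequality for general $m$, with no restricted eigenvalue or compatibility condition. The usual route to such bounds is a dual certificate that interpolates the directions of the true jumps [7, 11, 12]. For $m\ge2$ such a certificate need not exist. We construct one that approaches these directions geometrically and stops short of them, and we optimize the shortfall.

*Second*, we show that the logarithm of the scalar theory is divided by an effective number of series. Pooling about $\log n$ independent series therefore removes it. This holds for mixing noise with five moments.

*Third*, we prove a lower bound for the estimator that matches the upper bound up to constants. It shows that two new terms, both caused by the basis functions, are real. It also shows that the rate $s\log(npm)/n$ suggested by [15] can fail by a polynomial factor.

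Our results concern the $L_2$ theory. We make no claim about exact recovery of the change points.

Section 2 describes the model and the assumptions. Section 3 states the results, and Section 4 applies them to several designs. All proofs are in the appendix.

## 2 Problem Setup

### 2.1 Problem Specification

We observe $Y_t=f_t+\varepsilon_t\in\mathbb R^p$ for $t=1,\dots,n$, with $f$ deterministic. The working model is $f_t=\sum_{r=1}^m x_{rt}\bar\beta_{tr}$. The features $x_t=(x_{1t},\dots,x_{mt})^\top$ are known and deterministic, and the coefficients $\bar\beta_{tr}\in\mathbb R^p$ are piecewise constant in $t$. We assume the following.

**D** All $|x_{rt}|\le1$. There are an integer $h\ge1$ and $\rho\in(0,1]$ such that $\sum_{t\in I}x_tx_t^\top\succeq\rho|I|\,I_m$ for every interval $I\subset\{1,\dots,n\}$ with $|I|\ge h$.

A common rescaling of the features only rescales the penalty, so the first part asks for bounded features. The second part is the persistent excitation condition of system identification. It involves only $m\times m$ matrices and does not refer to the unknown change points.

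#### 2.1.1 A Compact Representation

Put $\beta_{tr}=\bar\beta_{tr}-\bar\beta_{t-1,r}$ with $\bar\beta_{0r}=0$, and define

$$(X\beta)_t=\sum_{r=1}^m x_{rt}\sum_{i\le t}\beta_{ir},\qquad \|\beta\|_{2,1}=\sum_{t,r}\|\beta_{tr}\|.$$

Here $\|\cdot\|$ is the Euclidean norm of a vector or an array. The estimator of [15] is any

$$\hat\beta\in\arg\min_\beta\ \frac1{np}\|Y-X\beta\|^2+2\lambda\|\beta\|_{2,1}.\tag{1}$$

We write $\hat f=X\hat\beta$ and $\Lambda=np\lambda>0$. Thus $\hat\beta$ minimizes $\frac12\|Y-X\beta\|^2+\Lambda\|\beta\|_{2,1}$.

For a given $\beta$, let $1=t_1<\dots<t_K<t_{K+1}=n+1$ be dates such that $\beta_{tr}=0$ unless $t\in\{t_1,\dots,t_K\}$. If $\beta$ has $s$ nonzero groups, one may take $K\le s+1$. Define

$$L_k=t_{k+1}-t_k,\qquad \tilde L_k=\min(L_{k-1},L_k),\qquad V_k=\sum_r\|\beta_{t_kr}\|,$$

with $L_0=L_1$. Let $\mathcal I=\bigcup_k\{t:\ t_k+L_k/3<t<t_{k+1}-L_k/3\}$ be the union of the middle thirds of the segments.

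**Remark I:** In [15], $\kappa^2$ is the minimum of $\|X\Delta\|^2/(n\|\Delta\|^2)$ over the cone $\|\Delta_{\mathcal M^c}\|_{2,1}\le3\|\Delta_{\mathcal M}\|_{2,1}$, where $\mathcal M\neq\emptyset$ is the true support. Take $(t,r)\in\mathcal M$ and a unit vector $u$. Set $\Delta_{tr}=u$, set $\Delta_{t+1,r}=-u$ if $t<n$, and set all other groups to zero. Then $\Delta$ is in the cone, and the only nonzero entry of $X\Delta$ is $x_{rt}u$ at time $t$. Hence $\kappa^2\le1/n$.

### 2.2 Distributional Assumptions on the Noise

For a random vector $\xi$, write $\|\xi\|_{(q)}=(\mathsf E\|\xi\|^q)^{1/q}$. Fix $q\ge1$. The choice $q=1$ suffices for bounds in expectation.

**N** There are $\sigma>0$ and $0<\nu\le S:=\sigma\sqrt p$ such that, for all $a\in\mathbb R^n$ and all unit vectors $u\in\mathbb R^p$,

$$\Big\|\sum_ta_t\varepsilon_t\Big\|_{(5q)}\le S\|a\|,\qquad \Big\|\sum_ta_t\langle u,\varepsilon_t\rangle\Big\|_{(5q)}\le\nu\|a\|.$$

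We call $p_e=S^2/\nu^2\ge1$ the *effective number of series*.

**Remark II:** Suppose each series is centered and satisfies $\|\sum_ta_t\varepsilon_{jt}\|_{(5q)}\le\sigma\|a\|$. By Minkowski's inequality, [N] holds with $\nu=S$ under arbitrary dependence across series. For independent series, the Marcinkiewicz–Zygmund inequality allows $\nu\le C\sqrt q\,\sigma$, so that $p_e$ is of order $p$ for fixed $q$.

The condition on each series follows from mixing. Let $\xi_i$ be centered real variables with natural filtration $\mathcal F_i$, and let $b\ge2$. Dedecker and Doukhan [6, Proposition 4] prove

$$\Big\|\sum_{i\le n}\xi_i\Big\|_{(b)}^2\le2b\sum_{i\le n}\max_{i\le l\le n}\Big\|\xi_i\sum_{k=i}^l\mathsf E(\xi_k\mid\mathcal F_i)\Big\|_{(b/2)}.$$

Since $\sum_t|a_ta_{t+k}|\le\|a\|^2$, one may take $\sigma^2=10q\sum_{k\ge0}\omega_k$, where $\omega_k=\sup_{j,t}\|\varepsilon_{jt}\mathsf E(\varepsilon_{j,t+k}\mid\varepsilon_{j1},\dots,\varepsilon_{jt})\|_{(5q/2)}$. This applies to both noise classes of [15].

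- For $\beta$-mixing noise bounded by $M$, we have $\omega_k\le M^2(2\beta_{\rm mix}(k))^{2/(5q)}$ for $k\ge1$. For $q=1$, polynomial mixing with any exponent above $5/2$ is enough.
- For the $\tau$-mixing noise in A5–A7 of [15], all moments are bounded and the conditional expectation has $L_1$ norm at most $\tau(k)\le\exp(-ck^{\gamma_1})$. By Hölder's inequality, $\sum_k\omega_k<\infty$ for every $q$.

## 3 Main Results and Their Implications

The error is described by a cost per segment and a cost per change point:

$$\Psi(L)=\frac{\Lambda^2}{L}+\frac{LS^4}{\Lambda^2}+\nu^2\log L,\tag{2}$$

$$H(V)=h\nu^2\log\Big\{1+\Big(\frac V{h\nu}\Big)^{2/3}\Big\}+hS^2\log\Big\{1+\Big(\frac V{h\Lambda}\Big)^{1/2}\Big\}.\tag{3}$$

Note that $\Psi(L)\ge2S^2\ge2\nu^2$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $m$ and $\rho$ and may change from line to line.

### 3.1 $L_2$-Consistency

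**Theorem 1** (Oracle inequality for $m\ge1$)**.** *Assume [D] and [N]. For every $f$, every $\Lambda>0$ and every deterministic $\beta$, there is a random variable $T\ge0$ such that any solution of (1) satisfies*

$$\|\hat f-f\|^2+\frac\Lambda4\sum_{t\in\mathcal I}\sum_r\|\hat\beta_{tr}\|\le\|X\beta-f\|^2+T,\tag{4}$$

*and*

$$\|T\|_{(q)}\le C\sum_{k=1}^K\Big\{\Psi(L_k)+H(V_k)+\Lambda V_k\,e^{-c\tilde L_k/h}\Big\}.\tag{5}$$

By Markov's inequality, $T$ exceeds $A$ times the right side of (5) with probability at most $A^{-q}$. The second term on the left of (4) controls the total size of the spurious jumps placed well inside the segments.

For a piecewise constant mean, the jump sizes play no role.

**Theorem 2** (Oracle inequality for $m=1$)**.** *Assume [N], $m=1$ and $x_{1t}\equiv1$. Then (4) holds with $\|T\|_{(q)}\le C\sum_k\Psi(L_k)$, where $C$ is universal.*

**Corollary 1.** *Assume [D], [N] and $f=X\beta$. Put $L=n/K$, and suppose that $L_k\ge c_0L$ and $V_k\le b\,\sigma\sqrt p$ for all $k$, and that $h\le\sqrt L$. If $\lambda=\sigma/\sqrt{npK}$, then*

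$$\Big\|\frac1{np}\|\hat f-f\|^2\Big\|_{(q)}\le C'\,\frac{\sigma^2K}{n}\Big\{1+\frac{\log L}{p_e}+\Big(\frac h{p_e^2}\Big)^{1/3}\Big\},\tag{6}$$

*where $C'$ depends only on $m,\rho,c_0,b$. In the setting of Theorem 2, the conditions on $V_k$ and $h$ and the last term of (6) can be dropped.*

**Remark III:** Under arbitrary dependence across series, (6) is of order at most $(K/n)\log(en/K)$ whenever $h\lesssim\log^3(eL)$. This extends the scalar Gaussian rate of [7] to panels, basis functions and mixing noise.

If $p_e\gtrsim\max(\log L,\sqrt h)$, the rate is $\sigma^2K/n$. For independent Gaussian noise and equal segments, no estimator does better in order, even if it is told the dates. Indeed, give the first coefficient of each series on each segment the values $\pm b\sigma/(2\sqrt L)$ independently. This creates $Kp$ independent two-point problems with bounded signal-to-noise ratio, and each contributes Bayes risk of order $\sigma^2$ to $\|\hat f-f\|^2$.

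As in the scalar theory, the best $\lambda$ depends on $K$. Theorems 1 and 2 give the price of any other choice.

### 3.2 Sharpness of the Rate

Let the $\varepsilon_{jt}$ be independent $N(0,\sigma^2)$, and evaluate (2) and (3) at $\nu=\sigma$, $S=\sigma\sqrt p$. Let $n=KL$, $t_k=(k-1)L+1$ and $u_k=(-1)^{k-1}u$ for a unit vector $u$. We consider $f=X\beta^*$ in two models. The groups of $\beta^*$ that are not listed are zero.

**M1** $m=1$, $x_{1t}\equiv1$ and $\beta^*_{t_k1}=Vu_k$.

**M2** $m=2$, $x_{1t}\equiv1$, $x_{2t}=\{3+\cos(2\pi t/h)\}/4$ with an integer $h\ge3$, and $\beta^*_{t_k1}=-\beta^*_{t_k2}=Vu_k$.

Model M2 consists of a level and a positive seasonal index. Its Gram matrix averaged over one period has determinant $1/32$ and trace $51/32$. At least half of any interval of length at least $h$ is covered by disjoint full periods. Hence [D] holds with this $h$ and $\rho=1/102$.

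**Theorem 3** (Two-sided bound)**.** *There are universal constants $c,C,C_0>0$ with the following property. Let $V\ge\sigma$ and $\sigma\sqrt p\le\Lambda\le VL$. In M1 put $\psi=\Psi(L)$. In M2 put $\psi=\Psi(L)+H(V)$, and assume $L\ge C_0h\log(eLV/\sigma)$. Then*

$$cK\psi\le\mathsf E\|\hat f-f\|^2\le CK\psi.$$

**Remark IV:** The range of $\Lambda$ is the natural one. At its lower end $K\psi$ is at least the risk $np\sigma^2$ of the raw data. At its upper end $K\psi$ is at least the error $\|f\|^2$ of the zero estimator.

Every term of (5) is therefore necessary, except possibly the exponential remainder, which is negligible under the spacing condition of Theorem 3. Two consequences in M2 are worth recording.

- Let $V=\sigma\sqrt p$. Some $\Lambda$ in the range gives the oracle rate $\sigma^2K/n$ if and only if $p\gtrsim\log L$ and $h\lesssim\min(p^2,\sqrt L)$. Indeed, $\Psi(L)\lesssim S^2$ forces $\Lambda\asymp S\sqrt L$ and $p\gtrsim\log L$. The two terms of $H$ are then $O(S^2)$ exactly when $h\lesssim p^2$ and $h\lesssim\sqrt L$, respectively.
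- Let $p=1$, $V=\sigma$, $K$ be fixed and $h=\lfloor L/(C_0\log(eL))\rfloor$. For large $n$ the mean squared error is at least of order $n^{-2/3}(\log n)^{-1/3}$ throughout the range, which contains the penalty level used in [15]. So the factor $\kappa^{-2}$ in the bound of [15] cannot simply be deleted.

## 4 Illustrative Designs

*Seasonal bases.* Take a constant and the sines and cosines of the first $d$ harmonics of an integer period $h>2d$. These functions are orthogonal over each period, so [D] holds with $\rho=1/4$. For monthly data $h=12$, and (6) is of order $(\sigma^2K/n)(1+\log L/p_e)$.

*Exogenous regressors.* Let the $x_t\in[-1,1]^m$ be i.i.d. and independent of the noise, with $\mathsf Ex_tx_t^\top\succeq2\rho I_m$. Hoeffding's inequality and a union bound over intervals give [D] with $h\le C\log n$, with probability at least $1-1/n$. Given such a design, (6) is of order at most $(\sigma^2K/n)(1+\log n/p_e)$.

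*Polynomial trends.* Let $x_{rt}=(t/n)^{r-1}$. We show at the end of the appendix that $\hat f$ is then *identical* to the fit with the constant feature alone. So some condition like [D] is needed if (1) is to benefit from the basis at all. For any features bounded by one, we also show that [N] alone gives $\|\hat f-f\|^2\le\|X\beta-f\|^2+T$ with

$$\|T\|_{(q)}\le C_m\big(S^2+nS^4/\Lambda^2+\Lambda\|\beta\|_{2,1}\big).\tag{7}$$

When $f=X\beta$ and $\|\beta\|_{2,1}\lesssim S$, the choice $\Lambda=Sn^{1/3}$ gives mean squared error $O(\sigma^2n^{-2/3})$. This is the rate of Mammen and van de Geer [10] for a single series.

## Appendix: Proofs

**Proof of Theorem 1:** A non-probability part reduces the theorem to the construction of an approximate dual certificate. A probability part constructs it.

**Non-probability part.** For $v=(v_1,\dots,v_n)$ with $v_t\in\mathbb R^p$, let

$$Z_t(v)=\sum_{i\ge t}v_ix_i^\top\in\mathbb R^{p\times m},\qquad Z_{n+1}(v)=0,$$

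and let $Z_{tr}(v)$ be its $r$th column. Then $\langle v,X\beta\rangle=\sum_{t,r}\langle Z_{tr}(v),\beta_{tr}\rangle$. Call $v$ *feasible* if $\|Z_{tr}(v)\|\le\Lambda$ for all $t,r$. For feasible $v$, the *gap*

$$G_\beta(v)=\Lambda\|\beta\|_{2,1}-\langle v,X\beta\rangle=\sum_{t,r}\big\{\Lambda\|\beta_{tr}\|-\langle Z_{tr}(v),\beta_{tr}\rangle\big\}$$

is a sum of nonnegative terms. The KKT conditions for (1) say that $\hat v=Y-\hat f$ is feasible and $G_{\hat\beta}(\hat v)=0$. Write $\delta=\hat f-f=\varepsilon-\hat v$.

**Lemma 1.** *For every $\beta$ and every feasible $v$,*

$$\|\delta\|^2+2G_{\hat\beta}(v)\le\|X\beta-f\|^2+\|\varepsilon-v\|^2+2G_\beta(v).\tag{8}$$

*If $f=X\beta$, then also*

$$\|\delta\|^2+G_\beta(\hat v)\le G_\beta(v)+\langle\varepsilon-v,\delta\rangle.\tag{9}$$

The case of zero gap is the familiar bound by the distance from the noise to a subdifferential [12].

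*Proof.* Put $\delta'=\hat f-X\beta$. By the definition of the gap,

$$G_\beta(\hat v)+G_{\hat\beta}(v)-G_\beta(v)-G_{\hat\beta}(\hat v)=\langle\hat v-v,\delta'\rangle.$$

Since $G_{\hat\beta}(\hat v)=0$ and $\hat v=\varepsilon-\delta$, this reads

$$\langle\delta,\delta'\rangle+G_\beta(\hat v)+G_{\hat\beta}(v)=G_\beta(v)+\langle\varepsilon-v,\delta'\rangle.$$

When $\delta'=\delta$ we get (9). For (8), use $2\langle\delta,\delta'\rangle=\|\delta\|^2+\|\delta'\|^2-\|X\beta-f\|^2$ and $2\langle\varepsilon-v,\delta'\rangle\le\|\varepsilon-v\|^2+\|\delta'\|^2$. □

**Probability part.** The next lemma approximates the noise by a sequence whose weighted partial sums stay inside a widening tube. It truncates an expansion in multiwavelets of the type introduced by Alpert [1], on a partition adapted to the tube. It does not use excitation.

**Lemma 2.** *Let $x_1,\dots,x_N\in[-1,1]^m$ and $0<R_1\le\dots\le R_N$. Let $\xi_1,\dots,\xi_N$ be random vectors in a fixed subspace of $\mathbb R^p$, with $\|\sum_ta_t\xi_t\|_{(5q)}\le\varsigma\|a\|$ for some $\varsigma>0$ and all $a$. Then there are random vectors $w_1,\dots,w_N$ in that subspace such that, for all $r$ and $i$,*

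$$\sum_{t\le N}x_{rt}w_t=0,\qquad\Big\|\sum_{t\le i}x_{rt}w_t\Big\|\le R_i,$$

*and*

$$\big\|\,\|\xi-w\|^2\big\|_{(q)}\le C_m\,\varsigma^2\Big\{1+\sum_{i\le N}\min(1,\varsigma^2/R_i^2)\Big\}.$$

*Proof.* Put $\mu_i=\min(1,\varsigma^2/R_i^2)$ and $F(i)=\sum_{t\le i}\mu_t$. For $l\ge0$, let $\mathcal P_l$ be the partition of $\{1,\dots,N\}$ obtained by cutting after each $i$ with $\lfloor2^lF(i)\rfloor>\lfloor2^lF(i-1)\rfloor$. These partitions are nested, and they consist of singletons for large $l$. Moreover $|\mathcal P_l|\le2^l(1+F(N))$.

Let $I=(a,b]\in\mathcal P_l$. The function $\lfloor2^lF\rfloor$ is constant on $[a,b-1]$, so $\lfloor2^{l+1}F\rfloor$ takes at most two values there. Hence $I$ splits into at most two blocks of $\mathcal P_{l+1}$. For $a<i<b$, monotonicity of $\mu$ gives $(i-a)\mu_i\le F(i)-F(a)<2^{-l}$. In particular $\mu_i<1$, and so

$$\sqrt{i-a}\le2^{-l/2}R_i/\varsigma\qquad(a<i<b).\tag{10}$$

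Let $\Pi_I$ be the orthogonal projection of $\mathbb R^N$ onto the span of $1_I,x_{1\cdot}1_I,\dots,x_{m\cdot}1_I$. If $I\in\mathcal P_l$ splits into $I'$ and $I''$, put $Q_{l,I}=\Pi_{I'}+\Pi_{I''}-\Pi_I$. Otherwise put $Q_{l,I}=0$. All these operators are orthogonal projections of rank at most $m+1$. Letting them act on the time index, we obtain the finite orthogonal decomposition

$$\xi=\sum_{I\in\mathcal P_0}\Pi_I\xi+\sum_{l\ge0}\sum_{I\in\mathcal P_l}Q_{l,I}\xi.$$

With $\gamma_l=\varsigma2^{2l/5}/16$, define

$$w=\sum_{l\ge0}\sum_{I\in\mathcal P_l}\min\Big(1,\frac{\gamma_l}{\|Q_{l,I}\xi\|}\Big)Q_{l,I}\xi.$$

The term indexed by $l$ and $I=(a,b]$ is supported on $I$ and is orthogonal to $x_{r\cdot}1_I$. It therefore contributes nothing to $\sum_{t\le i}x_{rt}w_t$ unless $a<i<b$. In that case its contribution has norm at most $\gamma_l\sqrt{i-a}$, by the Cauchy–Schwarz inequality. So the full sum vanishes. By (10), the $i$th partial sum has norm at most $R_i\sum_l2^{-l/10}/16\le R_i$.

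By orthogonality,

$$\|\xi-w\|^2=\sum_{I\in\mathcal P_0}\|\Pi_I\xi\|^2+\sum_{l,I}(\|Q_{l,I}\xi\|-\gamma_l)_+^2.$$

If $Q$ is a projection of rank at most $m+1$, expanding in an orthonormal basis of its range gives $\|Q\xi\|_{(5q)}\le\sqrt{m+1}\,\varsigma$. Also $(y-\gamma)_+^2\le y^5/\gamma^3$ for $y\ge0$. Minkowski's inequality now yields

$$\big\|\,\|\xi-w\|^2\big\|_{(q)}\le(1+F(N))\,\varsigma^2\Big\{(m+1)+16^3(m+1)^{5/2}\sum_{l\ge0}2^{-l/5}\Big\}.\qquad\square$$

We now build the certificate on one side of a change point. Its deterministic part plays the role of the interpolating vectors of Ortelli and van de Geer [11]. The gain from pooling comes from the shape of the Euclidean ball. At distance $a$ from the boundary of a ball of radius $\Lambda$, the room in the tangential directions is of order $\sqrt{\Lambda a}$. So only $m$ directions of the noise have to fit in a tube of width $a$.

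Put $g=1+\frac14\sqrt{\rho/m}$.

**Lemma 3.** *Assume [D] and [N]. Relabel $N\ge1$ consecutive dates as $1,\dots,N$, in forward or backward order. Let $U\in\mathbb R^{p\times m}$ be deterministic, with columns of norm at most one. Let $J$ be an integer with $0\le J\le N/(4h)$, and put $d=\Lambda g^{-J}$. There are random $v_1,\dots,v_N$ such that*

$$W(i)=(\Lambda-d)U-\sum_{t\le i}v_tx_t^\top$$

*satisfies $W(N)=0$, its columns have norm at most $\Lambda$ for $0\le i\le N$ and at most $7\Lambda/8$ for $i>N/2$, and*

$$\Big\|\sum_{t\le N}\|\varepsilon_t-v_t\|^2\Big\|_{(q)}\le C\Psi(N)+C\,1_{\{J\ge1\}}\Big\{h\nu^2\log\Big(1+\frac{\nu^2}{d^2}\Big)+hS^2\log\Big(1+\frac{S^2}{\Lambda d}\Big)\Big\}.\tag{11}$$

*Proof.* Put $a_j=\Lambda g^{-j}$. Divide $\{1,\dots,N\}$ into consecutive blocks $I_J,I_{J-1},\dots,I_0$, in this order, with

$$|I_j|=\ell_j=h+\Big\lfloor\min\Big\{\frac{g-1}4Ng^{-3j/2},\ \frac{a_j^2}{\nu^2}\Big\}\Big\rfloor\qquad(1\le j\le J).$$

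Since $Jh\le N/4$ and $(g-1)\sum_{j\ge1}g^{-j}=1$, these lengths sum to at most $N/2$. So $I_0$ contains every $i>N/2$.

*The deterministic part.* For $j\ge1$, let $\Sigma_j=\sum_{t\in I_j}x_tx_t^\top$. By [D], $\Sigma_j\succeq\rho\ell_jI_m$. Set $y_t=(a_{j-1}-a_j)U\Sigma_j^{-1}x_t$ for $t\in I_j$, and $y_t=0$ on $I_0$. Then

$$\sum_{t\in I_j}y_tx_t^\top=(a_{j-1}-a_j)U,\qquad\sum_{t\in I_j}\|y_t\|^2\le\frac{(g-1)^2a_j^2m}{\rho\ell_j}=\frac{a_j^2}{16\ell_j}.$$

So $(\Lambda-d)U-\sum_{t\le i}y_tx_t^\top$ equals $(\Lambda-a_j)U$ just before the block $I_j$, and it vanishes on $I_0$. By the Cauchy–Schwarz inequality, each of its columns moves by at most $a_j/4$ within $I_j$.

*The random part.* Let $P$ be the projection onto the column space of $U$. Apply Lemma 2 twice:

- to $P\varepsilon_t$, with $\varsigma=\sqrt m\,\nu$ and $R_i=a_j/4$ for $i\in I_j$, obtaining $w'$;
- to $(I_p-P)\varepsilon_t$, with $\varsigma=S$ and $R_i=\sqrt{\Lambda a_j/2}$ for $i\in I_j$, obtaining $w''$.

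Both sequences of radii are nondecreasing in $i$. Put $v=y+w'+w''$. Then $W(N)=0$. The vectors $y_t$ and $w'_t$ lie in the range of $P$, and $w''_t$ is orthogonal to it. Hence, for $i\in I_j$, each column of $W(i)$ has squared norm at most

$$(\Lambda-a_j/2)^2+\Lambda a_j/2\le\Lambda^2-\Lambda a_j/4.$$

This is at most $\Lambda^2$, and it is at most $(7\Lambda/8)^2$ when $j=0$.

*The cost.* As $h\ge1$, the length $\ell_j$ is at least the minimum in its definition. Therefore

$$\|y\|^2\le\sum_{j=1}^J\Big\{\frac{4\Lambda^2g^{-j/2}}{(g-1)N}+\nu^2\Big\}\le\frac{C\Lambda^2}N+J\nu^2.$$

Using $\ell_j\le h+a_j^2/\nu^2$ for $w'$, and $\ell_j\le h+Ng^{-3j/2}$ for $w''$, Lemma 2 gives

$$\big\|\,\|P\varepsilon-w'\|^2\big\|_{(q)}\le C\nu^2\Big\{1+\frac{N\nu^2}{\Lambda^2}+J+h\sum_{j=1}^J\min\Big(1,\frac{\nu^2}{a_j^2}\Big)\Big\},$$

$$\big\|\,\|(I_p-P)\varepsilon-w''\|^2\big\|_{(q)}\le CS^2\Big\{1+\frac{NS^2}{\Lambda^2}\sum_{j\ge0}g^{-j/2}+h\sum_{j=1}^J\min\Big(1,\frac{S^2}{\Lambda a_j}\Big)\Big\}.$$

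If $J=0$, this proves (11), because $\nu^2\le S^2\le\Psi(N)$. If $J\ge1$, use $a_j=dg^{J-j}$ and the bound $\sum_{l\ge0}\min(1,zg^{-l})\le C\log(1+z)$ for $z>0$. These produce the two logarithms in (11). The remaining term $J\nu^2$ is covered because

$$2J\log g=\log\frac{\Lambda^2}{N\nu^2}+\log N+\log\frac{\nu^2}{d^2}\le\frac{\Lambda^2}{N\nu^2}+\log N+\log\Big(1+\frac{\nu^2}{d^2}\Big).\qquad\square$$

**Completion of the proof.** Let $U_k$ have columns $\beta_{t_kr}/\|\beta_{t_kr}\|$, with $0/0=0$. We first choose the shortfall $d_k$ at each change point. If $V_k>0$, put

$$\vartheta_1=\Big(\frac{V_k}{h\nu}\Big)^{2/3},\quad\vartheta_2=\Big(\frac{V_k}{h\Lambda}\Big)^{1/2},\quad d_k^*=\frac h{V_k}\max\big\{\nu^2\min(\vartheta_1,1),\ S^2\min(\vartheta_2,1)\big\}.$$

Then $V_kd_k^*\le2H(V_k)$. For $d\ge d_k^*$ we have $\nu^2/d^2\le\max(\vartheta_1,\vartheta_1^3)$ and $S^2/(\Lambda d)\le\max(\vartheta_2,\vartheta_2^2)$. For such $d$, the expression in braces in (11) is at most $3H(V_k)$.

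Let $J_k$ be the largest integer $J$ with $0\le J\le\lfloor\tilde L_k/2\rfloor/(4h)$ and $\Lambda g^{-J}\ge d_k^*$. Take $J_k=0$ if there is no such integer or if $V_k=0$. Put $d_k=\Lambda g^{-J_k}$. Then $J_k\ge1$ implies $d_k\ge d_k^*$. When $V_k>0$, maximality gives

$$d_k\le gd_k^*+C\Lambda e^{-c\tilde L_k/h}.$$

Finally put $U_{K+1}=0$, $J_{K+1}=0$ and $d_{K+1}=\Lambda$.

On the first $\lceil L_k/2\rceil$ dates of segment $k$, define $v$ by Lemma 3 in forward order with $(U_k,J_k)$. On the remaining dates, if there are any, use Lemma 3 in backward order with $(-U_{k+1},J_{k+1})$. Starting from $Z_{n+1}=0$, downward induction on $k$ shows that $Z_{t_{k+1}-i}(v)=-W(i)$ on each backward half and $Z_{t_k+i}(v)=W(i)$ on each forward half. Consequently $v$ is feasible, and $Z_{t_k}(v)=(\Lambda-d_k)U_k$.

Each nonempty half has length $N\in[L_k/3,L_k]$, so $\Psi(N)\le3\Psi(L_k)$. We conclude that

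$$\big\|\,\|\varepsilon-v\|^2\big\|_{(q)}\le C\sum_k\{\Psi(L_k)+H(V_k)\},\tag{12}$$

$$G_\beta(v)=\sum_kd_kV_k\le C\sum_k\{H(V_k)+\Lambda V_ke^{-c\tilde L_k/h}\}.\tag{13}$$

A date $t\in\mathcal I$ lies in a segment with $L_k\ge2$, and it corresponds to an index $i>L_k/3\ge N/2$ in one of the halves. So $\|Z_{tr}(v)\|\le7\Lambda/8$ on $\mathcal I$, and $G_{\hat\beta}(v)\ge\frac\Lambda8\sum_{t\in\mathcal I}\sum_r\|\hat\beta_{tr}\|$. The theorem follows from (8), with $T=\|\varepsilon-v\|^2+2G_\beta(v)$. □

**Proof of Theorem 2:** Here Lemma 3 has a version with $d=0$. On a half of length $N$, put

$$\alpha_i=\min\{\Lambda,\ \Lambda(i/N)^{2/3}+\nu\sqrt i\},\qquad y_t=(\alpha_t-\alpha_{t-1})U.$$

Then $\alpha_0=0$, $\alpha_N=\Lambda$ and $\Lambda U-\sum_{t\le i}y_t=(\Lambda-\alpha_i)U$. Define $w'$ and $w''$ as before, with radii $\alpha_i/4$ and $\sqrt{\Lambda\alpha_i/2}$. Then $W(N)=0$, and

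$$\|W(i)\|^2\le(\Lambda-3\alpha_i/4)^2+\Lambda\alpha_i/2=\Lambda^2-\Lambda\alpha_i+9\alpha_i^2/16.$$

This is at most $\Lambda^2$. For $i>N/2$ we have $\alpha_i\in[\Lambda/2,\Lambda]$, and it is at most $(7\Lambda/8)^2$.

Since $t^\gamma-(t-1)^\gamma\le t^{\gamma-1}$ for $0<\gamma<1$,

$$\|y\|^2\le6\Lambda^2/N+2\nu^2(1+\log N).$$

Moreover

$$\sum_{i=1}^N\alpha_i^{-2}\le\frac N{\Lambda^2}+\frac{1+\log N}{\nu^2},\qquad\sum_{i=1}^N\alpha_i^{-1}\le\frac{3N}\Lambda.$$

By Lemma 2, the cost of the half is at most $C\Psi(N)$. Joining the halves as before gives a feasible $v$ with

$$G_\beta(v)=0,\qquad\big\|\,\|\varepsilon-v\|^2\big\|_{(q)}\le C\sum_k\Psi(L_k).\tag{14}$$

Now apply (8) as in Theorem 1. □

**Proof of Corollary 1:** We have $\Lambda=S\sqrt L$. By the spacing condition and Jensen's inequality, $\sum_k\Psi(L_k)\le K\{(1+1/c_0)S^2+\nu^2\log L\}$. Since $\log(1+z)\le z$ and $h\le\sqrt L$,

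$$H(V_k)\le(hV_k^2\nu^4)^{1/3}+S^2(hV_k/\Lambda)^{1/2}\le S^2\{b^{2/3}(h/p_e^2)^{1/3}+b^{1/2}\}.$$

Each remainder in (5) is at most $bS^2\sqrt L\exp(-cc_0\sqrt L)\le C'S^2$. Dividing by $np$ gives (6). The last assertion follows in the same way from Theorem 2. □

**Proof of Theorem 3:** Assumption [N] holds for $q=1$ with $S$ and $\nu$ replaced by $2\sigma\sqrt p$ and $2\sigma$. This changes $\Psi$ and $H$ by bounded factors. In M2, the assumptions on $\Lambda$ and $L$ give, for $C_0$ large,

$$\Lambda Ve^{-cL/h}\le\sigma^2(eLV/\sigma)^{2-cC_0}\le e^{2-cC_0}\psi.\tag{15}$$

Also $H(MV)\le M^{2/3}H(V)$ for $M\ge1$. The upper bounds therefore follow from Theorems 1 and 2.

For the lower bound, let $G_k\ge0$ be the contribution of the date $t_k$ to $G_{\beta^*}(\hat v)$, and put

$$\Phi_k=\sum_{t_k\le t<t_{k+1}}\|\delta_t\|^2+G_k,\qquad\Phi=\sum_k\Phi_k=\|\delta\|^2+G_{\beta^*}(\hat v).$$

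Steps 1–4 show, one term at a time, that $\mathsf E\Phi\ge c_1K\psi$ for a universal $c_1>0$. Step 5 removes the gap from this bound. Below, $Z_{tr}$ means $Z_{tr}(\hat v)$.

**Step 1: the term $\Lambda^2/L$.** The jumps alternate in sign, so $\|f\|^2\le nV^2$. Also $\|\beta^*\|_{2,1}\ge KV$. With $\theta=\Lambda/(VL)\le1$,

$$\Phi\ge\|\delta\|^2+\theta\{\Lambda KV-\langle\varepsilon,f\rangle+\langle\delta,f\rangle\}\ge\theta\Lambda KV-\theta\langle\varepsilon,f\rangle-\theta^2nV^2/4.$$

Hence $\mathsf E\Phi\ge\frac34K\Lambda^2/L$.

**Step 2: the term $LS^4/\Lambda^2$.** We use the following block argument here and in Step 4. Take an interval of $N$ dates inside segment $k$, an integer $1\le\ell\le N$ and a deterministic projection $P$ of rank $p'\ge1$. Place $\lfloor N/\ell\rfloor$ disjoint blocks $I$ of $\ell$ consecutive dates in the interval. Define

$$\Gamma=\frac{\sigma^2p'}{16}\,\#\Big\{I:\ \Big\|P\sum_{t\in I}\varepsilon_t\Big\|\ge\frac\sigma2\sqrt{p'\ell}\Big\}.$$

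The Paley–Zygmund inequality gives $\mathrm P(\chi^2_{p'}\ge p'/4)\ge3/16$. Therefore

$$\Gamma\le\frac{\sigma^2p'N}{16\ell},\qquad\mathsf E\Gamma\ge c\,\frac{\sigma^2p'N}\ell.\tag{16}$$

Since $\delta=\varepsilon-\hat v$, the Cauchy–Schwarz inequality on each block shows that

$$\Big\|P\sum_{t\in I}\hat v_t\Big\|\le\frac\sigma4\sqrt{p'\ell}\ \text{ for all blocks }I\quad\Longrightarrow\quad\Phi_k\ge\Gamma.\tag{17}$$

Now take the whole segment, $P=I_p$ and $\ell=\lceil64\Lambda^2/S^2\rceil\le65\Lambda^2/S^2$. Feasibility and $x_{1t}\equiv1$ give $\|\sum_{t\in I}\hat v_t\|\le2\Lambda$. If $\ell\le L$, the premise of (17) holds, and $\mathsf E\Phi_k\ge cLS^4/\Lambda^2$. If $\ell>L$, then $LS^4/\Lambda^2\le65^2\Lambda^2/L$, and Step 1 covers this term. Together, Steps 1 and 2 also give $\mathsf E\Phi\ge cKS^2$.

**Step 3: the term $\sigma^2\log L$.** Fix $k$, and put $A_t=\Lambda-\langle u_k,Z_{t1}\rangle\ge0$. Then $A_{t+1}-A_t=\langle u_k,\hat v_t\rangle$ and $A_{t_k}\le G_k/V$. In this step, number the dates of segment $k$ as $1,\dots,L$. Every initial partial sum of $\langle u_k,\hat v_i\rangle$ is then at least $-G_k/V$.

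Let $\eta_i=-\langle u_k,\varepsilon_i\rangle$ and $j^*=\lfloor\log_2L\rfloor$. Let $\chi_j$ be the indicator that $\sum_{2^{j-1}<i\le2^j}\eta_i>0$. Define

$$\phi_i=\frac\sigma{12}\sum_{j=1}^{j^*}\chi_j2^{-j/2}1_{\{i\le2^j\}}.$$

As $V\ge\sigma$, we have $\sum_i\phi_i\langle u_k,\hat v_i\rangle\ge-G_k$. Substituting $\hat v=\varepsilon-\delta$ and completing the square gives

$$\Phi_k\ge\sum_i\big\{\|\delta_i\|^2-\phi_i\langle u_k,\hat v_i\rangle\big\}\ge\sum_i\phi_i\eta_i-\|\phi\|^2/4.$$

Here $\|\phi\|^2\le\frac{\sigma^2}{144}\sum_{j,l\le j^*}2^{-|j-l|/2}\le\sigma^2j^*/24$. Also $\mathsf E\sum_i\phi_i\eta_i=\sigma^2j^*/(24\sqrt\pi)\ge\sigma^2j^*/48$. Thus $\mathsf E\Phi_k\ge\sigma^2j^*/96\ge c\sigma^2\log L$.

**Step 4: the term $H(V)$ in M2.** Put $B_t=\Lambda+\langle u_k,Z_{t2}\rangle\ge0$, so that $G_k=V(A_{t_k}+B_{t_k})$. Let $E_t=B_t+x_{2t}A_t$. Since $B_{t+1}-B_t=-x_{2t}\langle u_k,\hat v_t\rangle$, we have $B_{t+1}+x_{2t}A_{t+1}=E_t$. Consequently

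$$E_{t+1}\le\max(1,\ x_{2,t+1}/x_{2t})\,E_t.$$

Over one period, the product of these factors is $\max_tx_{2t}/\min_tx_{2t}\le2$. Also $E_{t_k}\le G_k/V$ and $A_t\le2E_t$. So for any integer $1\le J\le L/h$,

$$0\le A_t\le D:=2^{J+1}G_k/V\qquad(t_k\le t\le t_k+Jh).$$

Let $P_1=uu^\top$ and $P_2=I_p-P_1$. For these $t$, feasibility gives $\|P_2Z_{t1}\|^2\le\Lambda^2-(\Lambda-A_t)^2\le2\Lambda D$. Hence every block $I$ within the first $Jh$ dates of the segment satisfies

$$\Big\|P_1\sum_{t\in I}\hat v_t\Big\|\le D,\qquad\Big\|P_2\sum_{t\in I}\hat v_t\Big\|\le\sqrt{8\Lambda D}.\tag{18}$$

We treat the two terms of $H$ together.

- For the first, take $P=P_1$, $p'=1$ and $\vartheta=\vartheta_1=(V/(h\sigma))^{2/3}$.
- For the second, when $p\ge2$, take $P=P_2$, $p'=p-1$ and $\vartheta=\vartheta_2=(V/(h\Lambda))^{1/2}$.

In both cases set

$$\ell=\lceil1/\vartheta\rceil,\qquad J=\big\lceil\tfrac12\log_2(1+\vartheta)\big\rceil.$$

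Then $\vartheta\ell\ge\max(1,\vartheta)$, so $J2^J\le4^J\le8\vartheta\ell$. Also $J/\ell\ge c\log(1+\vartheta)$. Since $\vartheta\le V/\sigma$, we have $Jh\le L$ once $C_0\ge2$.

If $\ell>h$, then $\vartheta<1/h$. The term in question is then at most $S^2$, and Step 2 covers it. Otherwise apply the block argument to the first $N=Jh$ dates of the segment. If the premise of (17) holds, then $\Phi_k\ge\Gamma$. If it fails, (18) forces $D>\sigma\sqrt\ell/4$ in the first case and $D>\sigma^2p'\ell/(128\Lambda)$ in the second. These give, respectively,

$$G_k\ge c\,\frac{h\sigma^2}\ell(\vartheta\ell)^{3/2}2^{-J},\qquad G_k\ge c\,\frac{h\sigma^2p'}\ell(\vartheta\ell)^22^{-J}.$$

In either case $G_k\ge c\sigma^2p'hJ/\ell\ge c\Gamma$. Thus $\Phi_k\ge c\Gamma$ always, and (16) gives $\mathsf E\Phi_k\ge c\,h\sigma^2p'\log(1+\vartheta)$.

It remains to cover the second term of $H$ when $p=1$. We have $\vartheta_2=\vartheta_1^{3/4}(\sigma^2/\Lambda^2)^{1/4}\le\vartheta_1+\sigma^2/\Lambda^2$. So that term is at most the first term plus $L\sigma^4/\Lambda^2$. This completes the proof that $\mathsf E\Phi\ge c_1K\psi$, with $c_1$ independent of $C_0\ge2$.

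**Step 5: removing the gap.** By (9), every random feasible $v$ satisfies

$$c_1K\psi\le\mathsf EG_{\beta^*}(v)+\big(\mathsf E\|\varepsilon-v\|^2\big)^{1/2}\big(\mathsf E\|\delta\|^2\big)^{1/2}.\tag{19}$$

In M1, the choice (14) gives $\mathsf E\|\delta\|^2\ge cK\psi$.

In M2, take the $v$ constructed in the proof of Theorem 1 for $\beta=M\beta^*$, where $M\ge1$. The gap is positively homogeneous in $\beta$, so $G_{\beta^*}(v)=G_{M\beta^*}(v)/M$. By (12), (13) and (15),

$$\mathsf E\|\varepsilon-v\|^2\le CM^{2/3}K\psi,\qquad G_{\beta^*}(v)\le C\big(M^{-1/3}+e^{2-cC_0}\big)K\psi.$$

Choose universal $M$ and $C_0$ so large that $G_{\beta^*}(v)\le c_1K\psi/2$. Then (19) gives $\mathsf E\|\delta\|^2\ge cK\psi$. □

**Proof of the claims on polynomial trends and of (7):** For feasible $v$, we have $\langle v-\hat v,Y-\hat v\rangle=-G_{\hat\beta}(v)\le0$. So $\hat v$ is the projection of $Y$ onto the feasible set, and $\hat f$ depends on the design only through that set. For $x_{rt}=(t/n)^{r-1}$, summation by parts gives

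$$Z_{tr}(v)=x_{rt}Z_{t1}(v)+\sum_{t<i\le n}(x_{ri}-x_{r,i-1})Z_{i1}(v).$$

This is a convex combination of the $Z_{i1}(v)$. The constraints with $r\ge2$ are therefore redundant, and the fit equals the fit with $m=1$.

For (7), apply Lemma 2 to $\varepsilon$ on $\{1,\dots,n\}$, with $\varsigma=S$ and $R_i\equiv\Lambda$. The resulting $w$ has $Z_{tr}(w)=-\sum_{i<t}x_{ri}w_i$, so it is feasible, and $G_\beta(w)\le2\Lambda\|\beta\|_{2,1}$. Now use (8). □
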